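# Existence of the Kronecker-Structured Sparse Inverse Cholesky Projection via a Trace–Determinant Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kronecker-structured sparse inverse Cholesky (KSIC) projection of Zhan and Katzfuss (2026) estimates a tensor covariance from few replicates. Their main existence theorem gives a sample size above which the projection is almost surely well defined. We give a short, self-contained proof that covers every tensor order and sparsity pattern at once. Its key step is a trace–determinant inequality for Kronecker products, obtained by pairing the sorted eigenvalues of two factors in opposite order. The proof needs no profile likelihood, determinant asymptotics, invariant theory, or induction on the number of modes. It also gives a smaller sufficient sample size for tensors of order three or more.

## 1 Introduction

### 1.1 Tensor Covariance Estimation from Few Replicates

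Multi-way data often consist of a small number $n$ of arrays of size $p_1\times\cdots\times p_K$, with a very large total dimension $p=\prod_k p_k$. The KSIC estimator maximizes the Gaussian likelihood over precision matrices whose Cholesky factor is a Kronecker product of sparse triangular matrices. When $n<p$, the empirical covariance is singular, and a maximizer need not exist. Zhan and Katzfuss (2026, Theorem 2) show that one exists almost surely if

$$
n>\max_{k_1\ne k_2}\left\{\frac1{p_{k_1}^2}+\frac1{p_{k_2}^2}\right\}p. \tag{1}
$$

This is the theorem we reprove.

### 1.2 Existing Proofs and Their Prerequisites

The first line of work studies *degenerating sequences*. For two dense factors, Soloveychik and Trushin (2016) prove a generic rank bound by counting dimensions, and show that the negative log-likelihood diverges at the boundary when $n>p_1/p_2+p_2/p_1$. The most direct earlier passage we know from the rank bound to this divergence is that of Drton et al. (2021, Theorem 3.3). They profile out one factor, extract a subsequence along which the eigenvalues of the other separate into scales, and expand two determinants in those scales. Zhan and Katzfuss (2026) carry out such expansions for every conditioning set, import the rank bound, and then use induction on $K$.

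A second line uses *invariant theory*, building on Améndola et al. (2021). It gives exact thresholds for dense factors, through quiver representations when $K=2$ (Derksen and Makam, 2021) and through castling transforms and results on generic stabilizers in general (Derksen et al., 2022). These thresholds are sharper than (1), but rest on substantial algebraic theory.

Related techniques appear in *operator scaling and Brascamp–Lieb theory*. Gurvits (2003, Lemma 4.5) bounds a capacity from below using mixed discriminants and compactness of the set of orthonormal bases. Bennett et al. (2008) combine such compactness with sorted eigenvalues. We borrow both the compactness step and the sorting. The repetition of eigenvalues in our pairing also resembles the reductions from rectangular to square operator scaling (e.g., Franks, 2018).

### 1.3 A Direct Approach via Eigenvalue Pairing

Our proof has three components.

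1. **Grouping the modes.** A Kronecker product of $K$ matrices is also a Kronecker product of two. We bound the sublevel sets of the objective over all two-factor products. Such bounds pass to every subfamily, so neither the order $K$ nor the sparsity requires separate analysis.

2. **Excluding zero blocks.** Generic data matrices share no large zero block in any pair of bases. This is the rank bound of Soloveychik and Trushin (2016) in another form, and the dimension count is standard for quiver representations (Schofield, 1992). We prove it from a single block-matrix equation.

3. **Pairing eigenvalues.** Each excluded block bounds one eigenvalue of the precision matrix by a multiple of the trace term. Multiplying $p-1$ of these bounds controls the determinant. This step replaces the profiling, the separation of scales, and the determinant expansions. We have not seen the resulting inequality in earlier work.

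Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. Appendix A contains complete proofs, which use none of the results cited above.

## 2 Preliminaries and Background

### 2.1 The KSIC Projection

Let $K\ge2$. For each mode $k$, let $\mathcal S_k$ be the linear space of lower-triangular $p_k\times p_k$ matrices that vanish at a prescribed set of positions below the diagonal. Set

$$
\mathcal S_{\mathrm{KS}}=\{L_1\otimes\cdots\otimes L_K: L_k\in\mathcal S_k\},
$$

which contains the identity. A KSIC projection of a positive semidefinite matrix $\Sigma$ is a minimizer of $F(LL^\top)$ over $L\in\mathcal S_{\mathrm{KS}}$, where

$$
F(\Omega)=\operatorname{tr}(\Omega\Sigma)-\log\det\Omega,
$$

and $F(\Omega)=+\infty$ for singular $\Omega$.

For nonsingular $\Sigma$, this is twice the forward Kullback–Leibler divergence $\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Omega^{-1}))$ with the constant $-\log\det\Sigma-p$ removed. For singular $\Sigma$, that constant is infinite, and the forward-KL objective is understood, as usual, to mean $F$.

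### 2.2 Kronecker Products and Null Sets

Suppose that $p=ab$. We identify $x\in\mathbb R^p$ with the $a\times b$ matrix $X$ satisfying $(u\otimes v)^\top x=u^\top Xv$ for all $u\in\mathbb R^a$ and $v\in\mathbb R^b$. If symmetric matrices $A$ and $B$ of orders $a$ and $b$ have eigenpairs $(\alpha_g,u_g)$ and $(\beta_h,v_h)$, then $A\otimes B$ has eigenpairs $(\alpha_g\beta_h,\,u_g\otimes v_h)$. In particular, $\det(A\otimes B)=(\det A)^b(\det B)^a$.

We also use the fact that a polynomial map $\mathbb R^d\to\mathbb R^N$ with $d<N$ has a Lebesgue-null image. Indeed, the map is Lipschitz on each cube, so the image of a cube is covered by $O(\varepsilon^{-d})$ balls of radius $\varepsilon$.

## 3 Existence of the KSIC Projection

Subsection 3.1 presents the key inequality, and Subsection 3.2 applies it to the projection. Both use the following sampling model.

**Assumption 1.** *We have $\Sigma=\sum_{r=1}^n x_rx_r^\top$, where $(x_1,\dots,x_n)$ has a Lebesgue density on $\mathbb R^{np}$.*

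This covers independent draws from absolutely continuous distributions on $\mathbb R^p$, which is the generic setting of Zhan and Katzfuss (2026).

### 3.1 A Trace–Determinant Inequality

**Proposition 1 (Trace–Determinant Inequality).** *Let $p=ab$ and $n>a/b+b/a$. Under Assumption 1, there is almost surely a constant $C\in(0,\infty)$, depending on the data, such that*

$$
\det\Omega\le C\,\lambda_{\min}(\Omega)\,\{\operatorname{tr}(\Omega\Sigma)\}^{p-1} \tag{2}
$$

*for all $\Omega=A\otimes B$ with $A$ and $B$ positive definite of orders $a$ and $b$.*

If $\Sigma$ were nonsingular, every eigenvalue of $\Omega$ would be at most a constant times $\operatorname{tr}(\Omega\Sigma)$, and (2) would follow by multiplying the $p-1$ largest. For singular $\Sigma$, we obtain this bound for only some of the eigenvalues. The Kronecker structure lets us form the same product from those alone.

For example, let $a=2$ and $b=3$, with eigenvalues in decreasing order. The proof does not bound $\alpha_2\beta_2$ separately, but writes

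$$
\frac{\det\Omega}{\lambda_{\min}(\Omega)}=(\alpha_1\beta_3)(\alpha_1\beta_2)(\alpha_1\beta_2)(\alpha_2\beta_1)(\alpha_2\beta_1).
$$

The largest eigenvalue $\alpha_1\beta_1$, which the trace need not control, does not appear on the right.

### 3.2 Sample-Size Thresholds

**Theorem 1 (Existence; Zhan and Katzfuss, 2026, Theorem 2).** *Suppose that Assumption 1 and condition (1) hold. Then, almost surely, $F(LL^\top)$ attains its minimum over $\mathcal S_{\mathrm{KS}}$ at a product of nonsingular factors $L_k\in\mathcal S_k$, $k=1,\dots,K$. For $K=2$, condition (1) reads $n>p_1/p_2+p_2/p_1$.*

The proof uses (1) only to apply Proposition 1 to one division of the modes into two groups. Any other division serves equally well.

**Proposition 2 (Grouped Threshold).** *Theorem 1 remains true if (1) is replaced by*

$$
n>\min_{\emptyset\ne J\subsetneq\{1,\dots,K\}}\left\{\frac{p_J^2}{p}+\frac{p}{p_J^2}\right\},\qquad p_J=\prod_{k\in J}p_k. \tag{3}
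$$

*Moreover, a single event of probability one works for all sparsity patterns.*

The difference can be large. The temperature data of Zhan and Katzfuss (2026) have dimensions $2800\times24\times30$ and 64 replicates. For these dimensions, (1) requires $n\ge5741$, whereas (3) requires $n\ge5$.

## 4 Conclusions

Existence of the KSIC projection follows from a dimension count and a product of $p-1$ eigenvalue bounds. Sparsity enters only through the fact that each $\mathcal S_k$ is a linear space containing the identity.

Condition (3) is sufficient but not necessary in general, as the exact dense thresholds of Derksen et al. (2022) show. Our argument also does not measure how much further a particular sparsity pattern lowers the threshold.

## Appendix A: Proofs of Main Results

### A.1 Proof of Proposition 1

Let $X_r$ be the $a\times b$ matrix identified with $x_r$. Call a pair $(i,j)\in\{1,\dots,a\}\times\{1,\dots,b\}$ *large* if $i/a+j/b\ge1$.

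**Lemma 1 (No Large Zero Block).** *Let $n>a/b+b/a$. Under Assumption 1, the following holds almost surely. For every large pair $(i,j)$ and all $U\in\mathbb R^{a\times i}$ and $V\in\mathbb R^{b\times j}$ of full column rank, $U^\top X_rV\ne0$ for some $r$.*

*Proof of Lemma 1.* Suppose that $U^\top X_rV=0$ for all $r$. There are finitely many choices of $(i,j)$ and of the positions of $i$ independent rows of $U$ and $j$ independent rows of $V$. It therefore suffices to treat one choice, and we relabel coordinates so that these rows come first.

After multiplying $U$ and $V$ on the right by invertible matrices, we have $U^\top=[\,I_i\;\;G\,]$ and $V^\top=[\,I_j\;\;H\,]$. With $X_r$ partitioned accordingly, the equations become

$$
X_r^{11}=-GX_r^{21}-X_r^{12}H^\top-GX_r^{22}H^\top,\qquad r=1,\dots,n,
$$

where terms with empty blocks are zero. Hence the data are a polynomial function of $G$, $H$, and the blocks other than $X_r^{11}$. These comprise

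$$
i(a-i)+j(b-j)+np-nij
$$

real variables. Since $(i,j)$ is large, $a-i\le ja/b$ and $b-j\le ib/a$, so

$$
i(a-i)+j(b-j)\le ij\,(a/b+b/a)<nij.
$$

There are thus fewer than $np$ variables, and such data lie in a null set. ∎

*Proof of Proposition 1.* Fix data satisfying the conclusion of Lemma 1. Let $c$ be the minimum of $\sum_r\|U^\top X_rV\|_F^2$ over all large pairs $(i,j)$ and all $U\in\mathbb R^{a\times i}$ and $V\in\mathbb R^{b\times j}$ with orthonormal columns. The minimum is attained by compactness, so $c>0$.

Let $\alpha_1\ge\dots\ge\alpha_a>0$ and $\beta_1\ge\dots\ge\beta_b>0$ be the eigenvalues of $A$ and $B$, with orthonormal eigenvectors $u_g$ and $v_h$. For any large pair $(i,j)$, keeping only the terms with $g\le i$ and $h\le j$ gives

$$
\operatorname{tr}(\Omega\Sigma)=\sum_{g,h}\alpha_g\beta_h\sum_{r}(u_g^\top X_rv_h)^2\ \ge\ c\,\alpha_i\beta_j. \tag{4}
$$

Now consider the pairs

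$$
(i_t,j_t)=\left(\Big\lceil\frac tb\Big\rceil,\ \Big\lceil\frac{p-t}a\Big\rceil\right),\qquad t=1,\dots,p-1.
$$

Each is large, because $i_t/a+j_t/b\ge t/p+(p-t)/p=1$. The index $i_t$ takes each of the values $1,\dots,a-1$ exactly $b$ times, and the value $a$ exactly $b-1$ times. Likewise, $j_t$ takes each of $1,\dots,b-1$ exactly $a$ times, and the value $b$ exactly $a-1$ times. Multiplying (4) over these pairs yields

$$
\{\operatorname{tr}(\Omega\Sigma)\}^{p-1}\ \ge\ c^{p-1}\,\frac{(\det A)^b(\det B)^a}{\alpha_a\beta_b}=c^{p-1}\,\frac{\det\Omega}{\lambda_{\min}(\Omega)}.
$$

This is (2) with $C=c^{1-p}$. ∎

### A.2 Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* Take $a=p_1$ and $b=p_2\cdots p_K$. Since $b\ge p_2$, condition (1) gives

$$
\frac ab+\frac ba=\Big(\frac1{a^2}+\frac1{b^2}\Big)p\le\Big(\frac1{p_1^2}+\frac1{p_2^2}\Big)p<n.
$$

For nonsingular $L\in\mathcal S_{\mathrm{KS}}$, the matrix $\Omega=LL^\top$ equals $A\otimes B$ with $A=L_1L_1^\top$ and $B=\bigotimes_{k\ge2}L_kL_k^\top$. Almost surely, then, (2) holds for all such $\Omega$, and $M:=F(I_p)=\operatorname{tr}\Sigma$ is positive.

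Because $I_p\in\mathcal S_{\mathrm{KS}}$, we may restrict the minimization to those $L$ with $F(\Omega)\le M$. Write $T=\operatorname{tr}(\Omega\Sigma)$ and $\lambda=\lambda_{\min}(\Omega)$, and note that $T\ge\lambda M>0$. Then

$$
e^{T-M}\ \le\ \det\Omega\ \le\ C\lambda T^{p-1}\ \le\ CT^p/M. \tag{5}
$$

Comparing the two ends of (5) shows that $T\le T_0$ for a constant $T_0$ independent of $L$. It follows from (5) that $\det\Omega\le CT_0^p/M$ and $\lambda\ge e^{-M}/(CT_0^{p-1})$. Hence $\lambda_{\max}(\Omega)\le\det\Omega/\lambda^{p-1}$ is also bounded. The singular values of $L$ therefore lie in a fixed compact subinterval of $(0,\infty)$.

Take a minimizing sequence of such $L$, and rescale the factors so that $\|L_k\|_F=1$ for $k\ge2$. Then $\|L_1\|_F=\|L\|_F$ is bounded, so along a subsequence each $L_k$ converges to some $\hat L_k\in\mathcal S_k$. By the singular-value bound, $\hat L=\bigotimes_k\hat L_k$ is nonsingular, and so is each of its factors. Since $F$ is continuous at $\hat L\hat L^\top$, the minimum is attained at $\hat L$. ∎

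*Proof of Proposition 2.* Let $J$ attain the minimum in (3), and reorder the modes so that those in $J$ come first. This permutes the coordinates of $\mathbb R^p$ and preserves Assumption 1. With $a=p_J$ and $b=p/p_J$, condition (3) says that $n>a/b+b/a$. The preceding proof now applies with $A=\bigotimes_{k\in J}L_kL_k^\top$ and $B=\bigotimes_{k\notin J}L_kL_k^\top$. The only data excluded are those in the null set of Lemma 1, which contains the case $\Sigma=0$ and does not depend on the spaces $\mathcal S_k$. ∎
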